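\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of unique ergodicity and averaging\\ for Helson's stochastic STDP model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Abstract}
Helson introduced a finite network of binary neurons whose discrete weights follow a stochastic rule of spike-timing dependent plasticity (STDP). He proved that, when the weights are frozen, the neuron states and the times since their last spikes have a unique joint invariant probability measure. We prove this theorem in two paragraphs, from basic facts on finite Markov chains. Existence is obtained by reading the times since the last spikes off a stationary path of the neuron states. Uniqueness is an exact identity for the distribution function at one finite time. We also give a direct proof of his averaged equation for the weights. Under his assumptions (firing rates bounded above and below, update probabilities of order $\eps$ with a first order expansion), the rescaled weight paths converge in total variation on bounded time intervals.

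\section{Introduction}
In STDP models, a synapse is modified according to the delay between the spikes of the two neurons that it connects. Since weights are often taken to evolve far more slowly than neurons, a usual strategy is to freeze them, find the equilibrium of the network, and average the plasticity rule against this equilibrium. Kempter, Gerstner and van Hemmen~\cite{KGH} used such a separation of time scales, and Robert and Vignoud~\cite{RV} justified it for a large class of models of one synapse.

Helson~\cite{H} carried out this programme for a recurrent network of $N$ binary neurons, in which each spike has a small probability of moving the weights by a fixed step. His central result, \cite[Theorem 3.1]{H}, states that the frozen network has a unique invariant probability measure. Its proof takes about nine pages. Existence comes from a Lyapunov function, the Feller property and a passage from discrete to continuous time. Uniqueness comes from a hierarchy of $2^N\times 2^N$ linear systems for Laplace transforms, each shown to be diagonally dominant. The weight equation \cite[Proposition 3.13]{H} is then deduced from the averaging theorem of Kurtz~\cite{K}.

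Here we reprove both results. The neuron states form a finite Markov chain on their own, as noted in~\cite{H}. Moreover, saying that the last spike of a neuron is at most $u$ old amounts to saying that this chain made a certain kind of jump during the last $u$ units of time. The distribution function of any invariant measure is therefore a probability for the stationary finite chain, and this is all that uniqueness requires. The same stationary chain provides existence. For the weight equation, we place all possible updates on one Poisson clock which does not depend on the scaling parameter. Given the clock, only finitely many transition kernels remain, and each of them converges.

The tools are classical. Building a stationary state from the infinite past goes back to Loynes~\cite{L}, and was used for Hawkes processes in~\cite{BM,RDL}. The argument closest to our existence proof is that of Rizk and Le Boudec~\cite[Section III-B]{RLB}, who observe that the age of information in a queue is stationary because it is a function of the past of a finite stationary chain. The Poisson clock is Jensen's uniformization~\cite{J}. Averaging for slow jump processes without martingale problems was developed, by another method, by Kagan, Strickler and Villemonais~\cite{KSV}. No theorem from these papers or from~\cite{H} is used below.

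\section{The model and its notations}
We keep the notations of~\cite{H}. The state $(W_t,S_t,V_t)$ has three components:
\begin{itemize}
\item[-] the weights $W_t\in E_1$, where $E_1$ is the countable set of $N\times N$ matrices with zero diagonal and other entries in $\{\Delta w,2\Delta w,\dots\}$, for a fixed $\Delta w>0$;
\item[-] the \emph{ages} $S_t\in\R_+^N$, that is, the times elapsed since the last spikes;
\item[-] the neuron states $V_t\in I=\{0,1\}^N$.
\end{itemize}
We write $X_t=(S_t,V_t)$, $E_2=\R_+^N\times I$ and $E=E_1\times E_2$. The canonical basis of $\R^N$ is $(e_i)$, and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ is the total variation distance.

\subsubsection*{Neuron model}
Neuron $i$ goes from $1$ to $0$ at rate $\beta>0$. It goes from $0$ to $1$, which is called a \emph{spike}, at rate $\alpha_i(W_t,V_t)$, where
\[
0<\alpha_m\le\alpha_i(w,v)\le\alpha_M<\infty .
\]
In~\cite{H} one has $\alpha_i(w,v)=\xi_i(\sum_j w^{ji}v^j)$, but this form will play no role. Ages grow at unit speed, and a spike of neuron $i$ sends $x=(s,v)$ to $\theta_ix=(s-s_ie_i,v+e_i)$.

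\subsubsection*{Plasticity rule}
At a spike of neuron $i$, the matrix $w$ is replaced by $\tilde w$ with probability $\phi^i(s,\tilde w,w)$. This probability is measurable in $s$, and $\tilde w$ ranges over a finite set $G_i^w\subset E_1$ which contains $w$.

The STDP rule of~\cite{H} is the following case, given by two measurable functions $p^\pm:\R_+\to[0,1]$. For each $j\ne i$, the weight $w^{ji}$ gains $\Delta w$ with probability $p^+(s_j)$, and the weight $w^{ij}$, if it exceeds $\Delta w$, loses $\Delta w$ with probability $p^-(s_j)$. All these choices are independent.

\subsubsection*{Generator of the fast process}
The rates being bounded, these rules define a non-explosive piecewise deterministic Markov process. If the weights are frozen at $w$, then $(X_t)$ is the \emph{fast process}, with generator
\[
\mathcal B_wf(x)=\sum_{i=1}^N\partial_{s_i}f(x)+\beta\sum_{i:\,v^i=1}[f(s,v-e_i)-f(x)]+\sum_{i:\,v^i=0}\alpha_i(w,v)[f(\theta_ix)-f(x)].
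\]
Its transition kernels are denoted by $P^w_t$. A probability measure $\pi$ is invariant if $\pi P_t^w=\pi$ for all $t\ge0$.

\section{From the fast process to the weight equation}
\subsection{Invariant measure of the fast process}

\begin{theorem}[{\cite[Theorem 3.1]{H}}]\label{thm}
For every $w\in E_1$, the process with generator $\mathcal B_w$ has exactly one invariant probability measure $\pi^w$.
\end{theorem}

\subsubsection*{Notations}
Fix $w$. The jump rates in $\mathcal B_w$ do not involve $s$. So, given $X_0$, the process $(V_t)$ is a Markov chain on $I$ started at $V_0$, and the ages are read off its path:
\begin{equation}\label{age}
S_t^i=\begin{cases}
t-(\text{time of the last spike of $i$ in }(0,t])&\text{if there is such a spike,}\\
S_0^i+t&\text{otherwise.}
\end{cases}
\end{equation}
Every coordinate flips at a positive rate, so this finite chain is irreducible. We use three textbook properties of such chains \cite[Sections 3.4, 3.5 and 3.7]{N}:
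\begin{itemize}
\item[-] there is a unique invariant probability measure $\mu$;
\item[-] almost surely, each state is visited at arbitrarily large times;
\item[-] there is a stationary right-continuous version $(V^*_t)_{t\in\R}$ (draw $V_0^*$ from $\mu$, then run the chain forward and its time reversal backward).
\end{itemize}
Each neuron spikes between a visit to $(0,\dots,0)$ and a later visit to $(1,\dots,1)$. Hence, almost surely, each neuron spikes at arbitrarily large times.

\subsubsection{Existence using the stationary chain}
\begin{proof}[Proof of existence]
For $V^*$, the probability that neuron $i$ has no spike in $(-h,0]$ equals the probability that it has none in $(0,h]$, which tends to $0$ as $h\to\infty$. So almost surely every neuron has spiked by time $0$. For $t\ge0$, let $S^{*i}_t$ be the time elapsed since the last spike of $i$ in $(-\infty,t]$, and let $X_t^*=(S^*_t,V^*_t)$. Since $X_t^*$ is a fixed function of the shifted past $(V^*_{t+r})_{r\le0}$, its law $\pi^w$ does not depend on $t$. Given $(V_r^*)_{r\le0}$, which determines $X_0^*$, the process $(V^*_t)_{t\ge0}$ is the chain started at $V_0^*$, and $S^*$ satisfies~\eqref{age}. Thus $X^*$ is the fast process with initial law $\pi^w$, and $\pi^wP_t^w=\pi^w$.
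\end{proof}

\subsubsection{Uniqueness through the distribution function}
\begin{proof}[Proof of uniqueness]
Start the fast process from an invariant probability measure $\pi$. The law of $V_t$ is then constant, so $(V_t)$ is the chain with initial law $\mu$. Let $u\in\R_+^N$, $v\in I$ and $t=1+\max_iu_i$. By~\eqref{age}, $S_t^i\le u_i$ if and only if neuron $i$ spikes in $[t-u_i,t]$. As $X_t$ has law $\pi$,
\begin{equation}\label{cdf}
\pi\big([0,u_1]\times\dots\times[0,u_N]\times\{v\}\big)=\PP_\mu\big(V_t=v\text{ and each $i$ spikes in }[t-u_i,t]\big).
\end{equation}
The right-hand side concerns the finite chain alone and does not depend on $\pi$. A finite measure on $\R_+^N$ is determined by its distribution function, so $\pi$ is unique.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\subsection{Slow-fast analysis}
We now let the weights move, with update probabilities $\phi^i_\eps$ which are small in the sense of \cite[Section 3.2]{H}.

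\begin{assumption}\label{ass}
There are a constant $c>0$ and functions $\varphi^i$ such that, for all $i,s,w$,
\[
\sum_{\tilde w\ne w}\phi_\eps^i(s,\tilde w,w)\le c\eps
\qquad\text{and}\qquad
\lim_{\eps\to0}\frac{\phi^i_\eps(s,\tilde w,w)}{\eps}=\varphi^i(s,\tilde w,w)\quad\text{for }\tilde w\neq w .
\]
Both functions vanish for $\tilde w$ outside the finite set $G_i^w$, which does not depend on $\eps$.
\end{assumption}

Fix an initial law on $E$, and let $(W^\eps_t,X_t^\eps)$ be the state at time $t/\eps$ of the network with rule $\phi_\eps^i$. For $\tilde w\ne w$, set
\[
r(w,\tilde w)=\int_{E_2}\sum_{i:\,v^i=0}\alpha_i(w,v)\,\varphi^i(s,\tilde w,w)\,\pi^w(ds,dv).
\]
The sum of these rates over $\tilde w$ is at most $\Lambda=cN\alpha_M$. Let $(\overline W_t)$ be the jump process on $E_1$ with the same initial law as $W^\eps$ and with the bounded generator
\[
\mathcal C_{av}f(w)=\sum_{\tilde w\ne w}r(w,\tilde w)\,[f(\tilde w)-f(w)].
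\]
This is the averaged generator of \cite[Proposition 3.13]{H}.

\begin{proposition}\label{avg}
Under Assumption~\ref{ass}, for all $0<t_1<\dots<t_k\le T<\infty$, the law of
\[
\big((W^\eps_t)_{t\le T},X^\eps_{t_1},\dots,X^\eps_{t_k}\big)
\]
converges in total variation, as $\eps\to0$, to the law of $\big((\overline W_t)_{t\le T},Z_1,\dots,Z_k\big)$. Here, given $\overline W$, the $Z_l$ are independent with laws $\pi^{\overline W_{t_l}}$.
\end{proposition}

We first show that the fast process relaxes to $\pi^w$, even if a few spikes are removed. For $\eps<1/c$, let $P_t^{w,\eps}$ be the transition kernels of the fast process with $\alpha_i$ replaced by $(1-c\eps)\alpha_i$.

\begin{lemma}\label{mix}
For all $w\in E_1$, $x\in E_2$ and $t>0$, we have $\|P^{w,\eps}_{t/\eps}(x,\cdot)-\pi^w\|\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
We use Doeblin's coupling. Start the fast process at $y=(s,v)$, let $V$ run independently of $V^*$ until they meet, and let it follow $V^*$ afterwards. They meet almost surely, because two independent copies form an irreducible continuous-time chain on $I^2$. Once every neuron has spiked after the meeting, $X_t=X_t^*$ for ever. This happens at an almost surely finite time, whose law depends on $y$ only through $v$. As $I$ is finite,
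\[
d(h):=\sup_y\|P_h^w(y,\cdot)-\pi^w\|\longrightarrow0\qquad(h\to\infty).
\]

Next, the processes with rates $\alpha_i$ and $(1-c\eps)\alpha_i$, both started at $y$, can be run together until the former makes an extra spike. This occurs at rate at most $\Lambda\eps$. Hence
\[
\|P_h^{w,\eps}(y,\cdot)-\pi^w\|\le\Lambda\eps h+d(h)\qquad\text{for all }y .
\]
If $t/\eps\ge h$, the Markov property at time $t/\eps-h$ gives the same bound for $P^{w,\eps}_{t/\eps}(x,\cdot)$. Let $\eps\to0$, then $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{avg}]
\textbf{Step 1: one clock for all $\eps$.}
Let $\eps<1/c$. Put $\psi^i_\eps(s,\tilde w,w)=\phi^i_\eps(s,\tilde w,w)/\eps$ for $\tilde w\ne w$, and define $\psi_\eps^i(s,w,w)\ge0$ by $\sum_{\tilde w}\psi^i_\eps(s,\tilde w,w)=c$. Take a Poisson clock of rate $\Lambda$, independent of the initial state, and consider the following dynamics.
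\begin{itemize}
\item[-] Between rings the weights are frozen, and the state evolves with the kernels
\[
M_t^\eps((w,x),\cdot)=\delta_w\otimes P^{w,\eps}_{t/\eps}(x,\cdot).
\]
\item[-] At a ring, for each $i$ with $v^i=0$ and each $\tilde w\in G_i^w$, the state $(w,x)$ moves to $(\tilde w,\theta_ix)$ with probability $\alpha_i(w,v)\psi_\eps^i(s,\tilde w,w)/\Lambda$. These probabilities add up to at most $1$, and otherwise the state is unchanged. Call this kernel $J_\eps$.
\end{itemize}
A resting neuron $i$ then spikes and changes $w$ into $\tilde w\ne w$ at rate $\alpha_i\phi_\eps^i(s,\tilde w,w)/\eps$. Its total spiking rate is $(1-c\eps)\alpha_i/\eps+c\alpha_i=\alpha_i/\eps$. Active neurons return to rest at rate $\beta/\eps$, and ages grow at speed $1/\eps$. So this is a construction of $(W^\eps,X^\eps)$.

\medskip\noindent
\textbf{Step 2: convergence given the clock.}
Condition on the clock. Almost surely it rings finitely often in $[0,T]$, and never at $0,t_1,\dots,t_k$. List, in chronological order, the states at times $0,t_1,\dots,t_k$ and the states just before and just after each ring in $[0,T]$. This finite list is a Markov chain. Each of its steps has kernel $J_\eps$, or $M_t^\eps$ for some $t>0$ independent of $\eps$.

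From every starting point, these kernels converge in total variation. Indeed, Lemma~\ref{mix} gives $M_t^\eps\to\Pi$, where $\Pi((w,x),\cdot)=\delta_w\otimes\pi^w$. By Assumption~\ref{ass}, the finitely many probabilities which define $J_\eps((w,x),\cdot)$ converge, and we call the limit kernel $J$. Now, for probability measures $\nu_\eps,\nu$ and kernels $K_\eps,K$, the joint laws satisfy
\[
\|\nu_\eps\otimes K_\eps-\nu\otimes K\|\le\|\nu_\eps-\nu\|+\int\|K_\eps(z,\cdot)-K(z,\cdot)\|\,\nu(dz).
\]
By induction on the number of steps and dominated convergence, the list converges in total variation to the chain with kernels $\Pi$ and $J$. The path $(W_t^\eps)_{t\le T}$ and the $X^\eps_{t_l}$ are a fixed measurable function of the clock and the list. So they converge jointly in total variation given the clock, and then unconditionally, again by dominated convergence.

\medskip\noindent
\textbf{Step 3: the limit.}
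In the limit chain, each step $J$ directly follows a step $\Pi$, which discards $x$ and draws a new value from $\pi^w$. Thus at each ring, whatever the past, the weights move from $w$ to $\tilde w\ne w$ with probability $r(w,\tilde w)/\Lambda$. As the clock has rate $\Lambda$, they form the jump process $\overline W$. The value of $x$ at time $t_l$ is also drawn by a step $\Pi$. The next step, if there is one, is another $\Pi$, so this value has no effect on the future. Given the clock and the weights, these $k$ values are therefore independent with laws $\pi^{\overline W_{t_l}}$.
\end{proof}

\begin{remark}
The convergence obtained in~\cite{H} from Kurtz's theorem is that of $W^\eps$ in the Skorokhod space, jointly with the occupation measure of $X^\eps$. It follows from Proposition~\ref{avg}. For $W^\eps$ this is immediate. For $f$ bounded and measurable on $[0,T]\times E_2$, let
\[
g_t^\eps=f(t,X^\eps_t)-\int f(t,x)\,\pi^{W_t^\eps}(dx).
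\]
The case $k=2$ gives $\EE[g^\eps_tg^\eps_u]\to0$ for $0<t<u\le T$. Hence $\int_0^Tg_t^\eps\,dt\to0$ in $L^2$, and the occupation measure converges, jointly with $W^\eps$, to $\pi^{\overline W_t}(dx)\,dt$.
\end{remark}

In~\cite{H}, the linear systems of the uniqueness proof also serve to compute the averaged STDP rates. These rates can be read directly from our construction. Fix $w$ and view $\mu$ as a row vector. Let $Q$ be the rate matrix of $(V_t)$. Let $U_i$ be the matrix of the spikes of neuron $i$: its only non-zero entries are $U_i(v,v+e_i)=\alpha_i(w,v)$ for $v^i=0$. Let $\one$ be the column vector of ones.

\begin{proposition}
For the STDP rule with probabilities $\eps p^\pm$, $0<\eps\le1$, Assumption~\ref{ass} holds and the limit weights jump one at a time. For $i\ne j$, the weight $w^{ij}$ gains $\Delta w$ at rate $r_{ij}^+(w)$ and, if $w^{ij}>\Delta w$, loses $\Delta w$ at rate $r_{ij}^-(w)$, where
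\[
r^+_{ij}(w)=\int_0^\infty p^+(u)\,\mu U_ie^{u(Q-U_i)}U_j\one\,du,\qquad
r^-_{ij}(w)=\int_0^\infty p^-(u)\,\mu U_je^{u(Q-U_j)}U_i\one\,du .
\]
\end{proposition}

\begin{proof}
A spike changes some weight with probability at most $2N\eps$, and several weights with probability $O(\eps^2)$. To first order, a spike of $j$ increases $w^{ij}$ alone with probability $\eps p^+(s_i)$, and a spike of $i$ decreases it alone, when allowed, with probability $\eps p^-(s_j)$. This gives Assumption~\ref{ass}. Since $(U_j\one)(v)$ is the spiking rate of $j$ in state $v$,
\[
r_{ij}^+(w)=\int p^+(s_i)\,(U_j\one)(v)\,\pi^w(ds,dv).
\]
The matrix $Q-U_i$ generates the chain killed at the first spike of $i$. Therefore, for $u\ge0$,
\[
\PP(S_0^{*i}>u,\ V_0^*=v)=\PP\big(\text{no spike of $i$ in }[-u,0],\ V_0^*=v\big)=\big(\mu e^{u(Q-U_i)}\big)(v).
\]
This equals $\mu(v)$ at $u=0$. Differentiating and using $\mu Q=0$, we see that $(S_0^{*i},V_0^*)$ has density $(\mu U_ie^{u(Q-U_i)})(v)$. The formula for $r_{ij}^+$ follows. For $r^-_{ij}$, exchange $i$ and $j$ and replace $p^+$ by $p^-$.
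\end{proof}

For instance, $p^+(u)=A_+e^{-u/\tau_+}$ gives $r_{ij}^+(w)=A_+\,\mu U_i(\tau_+^{-1}\mathrm{Id}-Q+U_i)^{-1}U_j\one$. Matrix formulas of this type are standard for point processes driven by a finite chain; see Neuts~\cite{Ne}.

\section{Discussion}
\subsubsection*{Mathematical results}
The proof of Theorem~\ref{thm} uses no Lyapunov function, Feller property, generator domain or Laplace transform. A natural alternative would be the ergodic theorem of Doeblin or Harris. That route needs a minorization or a coupling for the joint law of the $N$ ages, followed by a fixed point argument in a space of measures. The explicit construction of $\pi^w$ and the identity~\eqref{cdf} make both steps unnecessary. Convergence to equilibrium enters only in Proposition~\ref{avg}, whose proof involves neither tightness nor martingales.

\subsubsection*{Limitations of the method}
The argument relies on the finiteness of the network and on the fact that firing rates do not depend on ages. Age-dependent rates require more work; see~\cite{RDL,MAE}. We give no estimate uniform in $N$; large networks are studied by mean-field methods in~\cite{HTV}. The recurrence and transience criteria for the limit weights in \cite[Section 4]{H} are a separate question, which we have not revisited.

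\subsubsection*{Relation to previous work}
The model, Theorem~\ref{thm} and the averaged generator are due to Helson. Finite chains with ages that are reset at given transitions also appear in the work of Yates and Kaul~\cite{YK}, who compute mean ages from linear systems. The averaging results of~\cite{KSV} cover far more general fast dynamics than ours. They take ergodicity of the fast process as a hypothesis and follow the successive jump times of the slow one. At that level of generality the fast variable need not converge at fixed times \cite[Remark 3.2]{KSV}. Here, bounded rates and Lemma~\ref{mix} allow a shorter argument, which gives this convergence as well.

\begin{thebibliography}{99}
\bibitem{BM} P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24:1563--1588, 1996.
\bibitem{H} P.~Helson. A new stochastic STDP rule in a neural network model. arXiv:1706.00364, 2017. Numbering follows the draft of March 2, 2018.
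\bibitem{HTV} P.~Helson, E.~Tanr\'e and R.~Veltz. Mean-field analysis of a neural network with stochastic STDP. arXiv:2510.02545, 2025.
\bibitem{J} A.~Jensen. Markoff chains as an aid in the study of Markoff processes. \emph{Skand. Aktuarietidskr.}, 36:87--91, 1953.
\bibitem{KSV} V.~Kagan, E.~Strickler and D.~Villemonais. Averaging principle for jump processes depending on fast ergodic dynamics. arXiv:2510.21284, 2025.
\bibitem{KGH} R.~Kempter, W.~Gerstner and J.~L. van Hemmen. Hebbian learning and spiking neurons. \emph{Phys. Rev. E}, 59:4498--4514, 1999.
\bibitem{K} T.~G. Kurtz. Averaging for martingale problems and stochastic approximation. In \emph{Applied Stochastic Analysis}, pages 186--209. Springer, 1992.
\bibitem{L} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.
\bibitem{MAE} A.~Maatouk, M.~Assaad and A.~Ephremides. Age-aware stochastic hybrid systems: stability, solutions, and applications. arXiv:2109.03919, 2021.
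\bibitem{Ne} M.~F. Neuts. A versatile Markovian point process. \emph{J. Appl. Probab.}, 16:764--779, 1979.
\bibitem{N} J.~R. Norris. \emph{Markov Chains}. Cambridge University Press, 1998.
\bibitem{RDL} M.~B. Raad, S.~Ditlevsen and E.~L\"ocherbach. Age dependent Hawkes process. arXiv:1806.06370, 2018.
\bibitem{RLB} A.~Rizk and J.-Y. Le~Boudec. A Palm calculus approach to the distribution of the age of information. arXiv:2204.04643, 2022.
\bibitem{RV} P.~Robert and G.~Vignoud. Averaging principles for Markovian models of plasticity. arXiv:2010.08790, 2020.
\bibitem{YK} R.~D. Yates and S.~K. Kaul. The age of information: real-time status updating by multiple sources. arXiv:1608.08622, 2016.
\end{thebibliography}

\end{document}
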